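\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}

\title{\bf The Number of Labels that Dynamical Clustering Needs to Learn a Rare Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamical clustering algorithm of Milewski and Tabak classifies $m$ partially labeled observations through a reaction-diffusion flow, whose diffusivity is tuned by a balance parameter $\alpha$. We determine how many labels this flow needs. The setting has two classes, one of them filling a small ball, a geometric graph of bounded degree in dimension $d\ge3$, and evenly spread, noiseless labels. For $\alpha$ bounded away from and above a critical value of the graph, the answer has order $m/\alpha^2+m^{1-2/d}$. With a small multiple of this number almost no trajectory remains accurate, and with a large multiple almost all do. For fixed $\alpha$ in this range, a fixed fraction of the data must therefore be labeled. This happens on an explicit three-dimensional data set for $\alpha=1.75$, the value used in the original article. On Cartesian grids the critical value is exactly $\sqrt{2d+1}$. Between $1$ and this value, accurate outcomes first become possible with order $m^{1-1/d}$ labels, but the assignment that is wrong at every unlabeled point is then stable too. No rule that keeps the diffusivity from becoming small can improve on $m^{1-2/d}$, which harmonic extension already achieves.
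\end{abstract}

\section{Introduction}

Observations are often cheap and their labels expensive. Semisupervised classification seeks to label $m$ observations from a much smaller number $n$ of known labels, using the geometry of the data to carry information from one point to the next. The basic measure of such a method is how small $n$ can be. The question is most pressing when the class of interest is rare, as when screening for a disease.

Milewski and Tabak \cite{MT} evolve soft class assignments under two forces. A Bayesian reaction term makes the assignments rigid and favors classes of equal size. A diffusion on a neighborhood graph makes them smooth. The diffusivity is reset at every instant, so that the norm of the second force is $\alpha$ times that of the first. When some labels are known they are held fixed, and the authors suggest taking $\alpha>1$, since the labels prevent a uniform outcome. They do not address how many labels are required.

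This article answers that question for their continuous-time flow with two classes. The data are quasi-uniform in dimension $d\ge3$, the graph has bounded degree, the labels are evenly spread and the rare class fills a small ball. We call an assignment accurate if its mean squared error is at most half that of placing every point in the majority class. There are three conclusions.
\begin{enumerate}
\item Above a critical value $\alpha^*$ of the graph, and away from it, order $m/\alpha^2+m^{1-2/d}$ labels are necessary and sufficient for lasting accuracy. Both statements hold for almost every initial condition.
\item On a Cartesian grid $\alpha^*=\sqrt{2d+1}$, and this value is sharp. For fixed $\alpha\in(1,\alpha^*)$, accuracy from a set of initial conditions of positive measure becomes possible at order $m^{1-1/d}$ labels.
\item With a small multiple of $m^{1-2/d}$ labels, no choice of the diffusivity as a function of time gives lasting accuracy, unless the diffusivity eventually stays small.
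\end{enumerate}

The lower bounds come from a feedback through the diffusivity. A label that disagrees with its neighbors adds to the norm of the diffusive term, and so lowers the diffusivity that would have propagated it. The labels are then too weak to stop the rare class from spreading. The only way out is to freeze with nearly zero diffusivity, and above $\alpha^*$ almost no trajectory can do so.

The closest earlier results concern the harmonic extension of the labels, or Laplace learning \cite{ZGL}, which degenerates when labels are scarce \cite{NSZ}. Calder, Slep\v{c}ev and Thorpe \cite{CST} showed that, on sufficiently dense random geometric graphs of range $\varepsilon$, its critical label rate is $\varepsilon^2$. This corresponds to our term $m^{1-2/d}$. The larger term $m/\alpha^2$, the order $m^{1-1/d}$ and the transition at $\alpha^*$ are due to the adaptive diffusivity and are, to our knowledge, new. Freezing at small constant diffusivity is known for the graph Allen--Cahn equation \cite{GGOB}, and \cite{CCTS} observes that cut energies can violate isolated labels cheaply. Our proofs also adapt two classical ideas: the screening length of many small absorbers \cite{RT} and the spreading of the favored phase in bistable equations \cite{AW}.

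\section{Evolution equations and label requirements}

\subsection{The semisupervised flow}

Let $I$ be the set of $n$ labeled points and $U$ the set of the remaining $m-n$. Let $y_x\in\{0,1\}$ be the true class of $x$ and $P_x$ the probability assigned to class $1$. Given symmetric weights $w_{xz}\ge0$, put $(LP)_x=\sum_z w_{xz}(P_z-P_x)$. The flow of \cite[Sections 2.3 and 3.1]{MT} is
\begin{equation}\label{flow}
\dot P_x=R_x+\nu\,(LP)_x\quad(x\in U),\qquad P_i=y_i\quad(i\in I).
\end{equation}
Here, with $Z=\frac1m\sum_xP_x$,
\[
\tilde P=\frac{P^2/Z}{P^2/Z+(1-P)^2/(1-Z)},\qquad
R=\tilde P-P=\frac{P(1-P)(P-Z)}{(P-Z)^2+Z(1-Z)},
\]
and
\begin{equation}\label{nu}
\nu=\alpha\frac{\|R\|}{\|LP\|}.
\end{equation}
Norms and inner products are Euclidean and run over all $m$ points, labeled ones included, unless a subscript restricts them. Multiplying all weights by a constant does not change the flow. Our graphs will be connected and carry labels of both classes. Hence $0<Z<1$ and $LP\ne0$ on the cube $[0,1]^U$, the vector field is Lipschitz there, and the cube is invariant.

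Only the part of $LP$ on $U$ moves the solution. We therefore introduce the effective balance and the Dirichlet energy,
\[
\hat\alpha(P)=\alpha\frac{\|LP\|_U}{\|LP\|},\qquad E(P)=-\tfrac12\langle P,LP\rangle .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{energy}
\dot E=-\langle LP,R\rangle_U-\nu\|LP\|_U^2\le-(\hat\alpha-1)\,\|R\|\,\|LP\|_U .
\end{equation}

\subsection{Data, labels and accuracy}\label{sec:data}

The points lie in the torus $\mathbb R^d/N\mathbb Z^d$ with $d\ge3$. We extend the graph and the labels periodically to $\mathbb R^d$, and balls $B(x,\cdot)$ are closed balls there. The length relevant to the labels is
\[
\ell=\sqrt{m/n},
\]
the typical distance that a random walk travels before meeting one. For a constant $\Lambda\ge1$, we assume the following.
\begin{enumerate}
\item Every ball of radius $1$ contains at most $\Lambda$ points. Every ball of radius $\Lambda$ contains an unlabeled point.
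\item The nonzero weights lie in $[1/\Lambda,\Lambda]$, edges have length at most $\Lambda$, and every point has a neighbor. Any $x,z\in U$ are joined within $U$ by a path of at most $\Lambda(1+|x-z|)$ edges.
\item No two labeled points are adjacent or share a neighbor. Moreover $\ell\ge\Lambda$ and, for all $x\in\mathbb R^d$,
\begin{equation}\label{spread}
\sum_{i\in I\cap B(x,\ell)}\ell^{2-d}\ge\frac1\Lambda,\qquad
\sum_{i\in I\cap B(x,\ell)}(1+|x-i|)^{2-d}\le\Lambda .
\end{equation}
\item Class $1$ is the set $Y$ of points within distance $r=\eta N$ of the origin. Writing $\mu=|Y|/m$ for its mass, $1\le|I\cap Y|\le\Lambda\mu n$.
\end{enumerate}
Thus $m$ has order $N^d$ and $\mu$ has order $\eta^d$. A ball of radius $h\ge\Lambda$ contains order $h^d$ unlabeled points, and a ball of radius $\ell$ contains order $\ell^{d-2}$ labels.

We measure the error by $\Err(P)=\frac1m\|P-y\|^2$. Ignoring the rare class altogether gives error $\mu$. We call $P$ \emph{accurate} if $\Err(P)\le\mu/2$, and a solution \emph{eventually accurate} if $P(t)$ is accurate for all large $t$. By the Cauchy--Schwarz inequality, an accurate $P$ satisfies
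\begin{equation}\label{acc}
\|P\|\le2\sqrt{\mu m},\qquad\sum_{x\in Y}P_x\ge\frac{\mu m}4,\qquad\frac\mu4\le Z\le2\sqrt\mu .
\end{equation}

\subsection{Choices for the balance parameter}

Let $\kappa$ be the least number with $\|L1_A\|_I^2\le\kappa\|L1_A\|_U^2$ for every set $A$ of points, and let
\[
\kappa_0=\min_{i\in I}\frac{(\sum_xw_{ix})^2}{\sum_xw_{ix}^2},\qquad
\alpha_*=\sqrt{1+\kappa_0},\qquad\alpha^*=\sqrt{1+\kappa}.
\]
Taking $A=\{i\}$ shows that $\sqrt2\le\alpha_*\le\alpha^*$. Both ends $x$ of an edge leaving $A$ have $|(L1_A)_x|\ge1/\Lambda$, so $\alpha^*$ is bounded in terms of $d$ and $\Lambda$.

Fix a margin $\gamma\in(0,1)$. Positive constants $c,C$ depend only on $d,\Lambda,\gamma$, and a subscript indicates further dependence. \emph{All four theorems assume conditions 1--4, that $\eta$ is small in terms of $d,\Lambda,\gamma$, and that $N$ is large in terms of these and $\eta$.} Both $n$ and $\alpha$ may depend on $m$. ``Almost every'' refers to Lebesgue measure on $[0,1]^U$, so it covers any random initialization with a density, even one concentrated near the true classes.

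\begin{theorem}\label{lower}
Suppose that either
\begin{enumerate}
\item[(a)] $\alpha\ge(1+\gamma)\alpha^*$ and $n\le c_\eta\,(m/\alpha^2+m^{1-2/d})$, or
\item[(b)] $1+\gamma\le\alpha\le(1+\gamma)\alpha^*$ and $n\le c_\eta\,m^{1-1/d}$.
\end{enumerate}
Then, for almost every initial condition, the solution of (\ref{flow}), (\ref{nu}) has
\[
\limsup_{t\to\infty}\Err(P(t))\ge\mu/2 .
\]
\end{theorem}

The next theorem shows that the bound in (a) has the right order.

\begin{theorem}\label{upper}
If $n\ge Cm/\alpha^2$, then for almost every initial condition
\[
\limsup_{t\to\infty}\Err(P(t))\le C_\eta\sqrt{m^{1-2/d}/n}.
\]
The error of the harmonic extension of the labels obeys the same bound for every $n$.
\end{theorem}

Below $\alpha_*$, the bound in (b) has the right order too. The labels, however, stabilize the worst assignment along with a good one.

\begin{theorem}\label{rigid}
If $\alpha\le\alpha_*/(1+\gamma)$ and $n\ge C_\eta m^{1-1/d}$, there is an asymptotically stable assignment $P\in\{0,1\}^U$ with $\Err(P)\le Cm^{1-1/d}/n$. The assignment $P=1-y$ on $U$ is also asymptotically stable.
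\end{theorem}

Finally, one may try to replace (\ref{nu}) by a better rule.

\begin{theorem}\label{any}
Let $\nu(t)\ge0$ be any locally integrable function such that $\limsup_{t\to\infty}\int_t^{t+1}\nu\ge\gamma$. If $n\le c_\eta m^{1-2/d}$, every solution of (\ref{flow}) has $\limsup_{t\to\infty}\Err(P(t))\ge\mu/2$.
\end{theorem}

\section{Examples: grids, repeated measurements and random labels}

In \cite{MT}, each point is linked to a fixed number of nearest neighbors with weight $1/(|x-z|^2+\epsilon^2)$, and the weights are symmetrized. Both graphs below are built by this rule. They satisfy conditions 1 and 2, and the first sentence of condition 3, whenever the labels are at distance at least $3$ from each other.

\subsection{Cartesian grids}

Take the integer points with their $2d$ nearest neighbors, and scale the common weight to $1$. Then $\kappa_0=2d$. Given a set $A$, let $k_x$ count the edges at $x$ that join $A$ to its complement. Since labels are not adjacent,
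\[
\sum_Ik_i^2\le2d\sum_Ik_i\le2d\sum_Uk_x\le2d\sum_Uk_x^2 .
\]
Hence $\alpha_*=\alpha^*=\sqrt{2d+1}$. As a fixed $\alpha>1$ crosses this value, the number of labels needed for accuracy from a set of initial conditions of positive measure jumps from order $m^{1-1/d}$ to order $m$.

\subsection{Repeated measurements}

Let $d=3$ and record every observation twice with a small discrepancy, so that the data are $\mathbb Z^3+\{0,e_1/20\}$. Use $13$ neighbors and any $\epsilon\le1/20$. Up to a common factor, each point is joined to its twin with weight between $200$ and $400$, and to the $12$ points at adjacent sites with weights in $[0.9,1.11]$.

Let $i$ be a label and $i'$ its twin. If both lie on the same side of a set $A$, then $|(L1_A)_i|\le\frac{1.11}{0.9}|(L1_A)_{i'}|$. Otherwise the same inequality holds with the factor $1+12\cdot1.11/200$. Both factors are below $5/4$, so $\kappa\le25/16$ and $\alpha^*<1.61$.

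Theorem \ref{lower}(a) therefore applies to $\alpha=1.75$, the value in the semisupervised experiment of \cite{MT}. On these data the flow needs a fixed fraction of the points to be labeled, while harmonic extension needs only order $m^{1/3}$ labels.

\subsection{Regular and random labels}

Divide the torus into cubes of side $h$, with $h$ and $r/h$ large, and label one point in each cube, keeping the labels at distance at least $3$. Then $\ell^2$ has order $h^d$. Both sums in (\ref{spread}) are comparable to $\ell^2/h^d$, so conditions 3 and 4 hold. This provides admissible label sets of every order between $1$ and $m$.

Alternatively, select each point independently with probability $\beta$, where $m^{a-1}\le\beta\le m^{-a}$ and $a>0$ is fixed. Discard the selected points that lie within distance $3$ of another, an expected fraction $O(\beta)$. Then the conditions hold with probability tending to one, with $\Lambda$ depending on $a$. Indeed, a ball of radius $\beta^{-1/(2d)}$ contains $O(\sqrt\beta)$ selected points on average, so with high probability none contains more than $C/a$. This bounds the nearest terms of the second sum in (\ref{spread}). Without those terms, the two sums, $n/(\beta m)$ and $|I\cap Y|/(\beta\mu m)$ all have means of order one, and each point of the torus contributes at most a negative power of $m$. The contributions split into boundedly many independent families, so Chernoff's inequality and a union bound over a unit grid of centers apply.

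\section{Properties of the semisupervised system}

The state of the diffusion is best described by the accumulated diffusivity and its largest recurring increment,
\[
s(t)=\int_0^t\nu,\qquad\bar s=\limsup_{t\to\infty}\,\bigl(s(t+1)-s(t)\bigr).
\]
After collecting estimates on diffusion among the labels, we show that an eventually accurate solution has $\bar s\le\ell^2+C_\eta\alpha\ell$. We then show that $\bar s$ must either exceed $2\ell^2$ or be small. Finally, we show that under the hypotheses of Theorem \ref{lower} the last case has measure zero.

\subsection{Diffusion among sparse labels}

On the periodic extension, let $H_s(x,z)$ be the transition kernel of the walk that jumps at rates $w$ and stops on reaching $I$. Its generator $\tilde L$ is $L$ with the labeled rows replaced by zero. Its restriction $Q_s$ to $U\times U$ is symmetric. For $x\in U$ and $i\in I$,
\begin{equation}\label{hit}
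H_s(x,i)=\int_0^s\sum_{z\in U}Q_\tau(x,z)\,w_{zi}\,d\tau,\qquad\hbox{so}\qquad\sum_{x\in U}H_s(x,i)\le Cs .
\end{equation}

\begin{lemma}\label{kernel}
Let $x,z\in U$, $D\ge0$ and $M\ge1$.
\begin{enumerate}
\item[(i)] $Q_s(x,z)\le C(1+s)^{-d/2}e^{-c|x-z|/\sqrt{1+s}}$ for all $s\ge0$.
\item[(ii)] $H_{\ell^2}(x,\cdot)$ gives mass at most $Ce^{-cD/\ell}$ to the points at distance at least $D$ from $x$.
\item[(iii)] $Q_s(x,z)\ge c_M(1+s)^{-d/2}$ if $1/M\le s\le M\ell^2$ and $|x-z|\le M\sqrt{1+s}$.
\item[(iv)] $\|v\|^2\le C\ell^2E(v)$ for every function $v$ on the torus that vanishes on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L'$ be the Laplacian of the graph induced on $U$. Put $p_s=e^{sL'}$ and $V_x=\sum_{i\in I}w_{xi}$, so that $Q_s=e^{s(L'-V)}\le p_s$. By conditions 1 and 2, the induced graph has bounded degree and is roughly isometric to $\mathbb Z^d$. It therefore satisfies volume doubling and the Poincar\'e inequality \cite{CS}. Let $\lambda$ be twice its largest weighted degree. Delmotte's theorem \cite{De} gives, for the lazy chain $T=1+L'/\lambda$,
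\[
ck^{-d/2}e^{-Cq^2/k}\le T^k(x,z)\le Ck^{-d/2}e^{-cq^2/k}\qquad\hbox{for }k\ge\max(1,q),
\]
where $q$ is the graph distance from $x$ to $z$. Average over a Poisson variable $k$ of mean $\lambda s$, using $q^2/k\ge2q/\sqrt{1+s}-k/(1+s)$ for the upper bound. This yields (i) and (iii) with $p_s$ in place of $Q_s$, and hence (i).

Write $\phi_s(x-z)$ for the right-hand side of (i). Since $d\ge3$,
\[
\int_0^{M\ell^2}\phi_s(x)\,ds\le C(1+|x|)^{2-d}e^{-c_M|x|/\ell}.
\]
Summing over shells of width $\ell$ and using (\ref{spread}),
\begin{equation}\label{green}
\sum_{i\in I,\ |x-i|\ge D}\ \int_0^{M\ell^2}\phi_s(x-i)\,ds\le C_Me^{-c_MD/\ell}.
\end{equation}
Together with (i) and (\ref{hit}), this proves (ii).

The Feynman--Kac formula and Jensen's inequality give
\[
Q_s(x,z)\ge p_s(x,z)\exp\Bigl(-\frac1{p_s(x,z)}\int_0^s\sum_up_\tau(x,u)V_u\,p_{s-\tau}(u,z)\,d\tau\Bigr).
\]
In the range of (iii), the kernel in the integrand whose time is at least $s/2$ is at most $C_Mp_s(x,z)$. What remains is bounded by (\ref{green}) with $D=0$. This proves (iii).

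By (iii), (\ref{hit}) and (\ref{spread}), the walk from any $x$ stops before time $2\ell^2$ with probability at least $c\,\ell^2\ell^{-d}\ell^{d-2}=c$. So $Q_{2\ell^2}$ has spectral radius at most $1-c$ on periodic functions, which is (iv).
\end{proof}

We also need two standard inequalities on the torus:
\begin{equation}\label{cheeger}
\#\{\hbox{edges leaving }A\}\ge c|A|/N\quad\hbox{if }|A|\le m/2,\qquad\|P-Z\|^2\le CN^2E(P).
\end{equation}
They follow by the canonical path method \cite{DS}. Join each pair of points by a path that stays within a bounded distance of the route correcting one coordinate at a time. Each path has at most $CN$ edges and each edge lies on at most $CN^{d+1}$ paths. Counting the pairs separated by $A$ gives the first inequality, and the Cauchy--Schwarz inequality along each path gives the second.

\subsection{A bound on the diffusivity}

Once the solution has diffused for a time $\ell^2$, the labels register every region where the reaction is active. This makes the denominator in (\ref{nu}) large.

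\begin{lemma}\label{cap}
An eventually accurate solution of (\ref{flow}), (\ref{nu}) has $\bar s\le\ell^2+C_\eta\alpha\ell$.
\end{lemma}

\begin{proof}
It suffices to prove that $\nu(t)\le C_\eta\alpha\ell$ at every late time $t$ for which some $t_0\in[t-1,t]$ has $s(t)-s(t_0)=\ell^2$. Write $H=H_{\ell^2}$ and $P^0=P(t_0)$. By (\ref{acc}),
\[
|R|\le\frac{P(1-P)}{2\sqrt{Z(1-Z)}}\le C_\eta\min(P,1-P).
\]
For $a\in\{0,1\}$, the function $v=|P-a|$ is $P$ or $1-P$, so $|\dot v-\nu\tilde Lv|\le C_\eta v$. The comparison principle gives
\begin{equation}\label{compare}
c_\eta H|P^0-a|\le|P(t)-a|\le C_\eta H|P^0-a|.
\end{equation}
For $i\in I$ define
\[
b_i=\ell^{-d}\sum_{z\in U\cap B(i,3\ell)}|P^0_z-y_i|.
\]
All the differences $P_z-y_i$ have the same sign. Hence (\ref{compare}) and Lemma \ref{kernel}(iii) give
\begin{equation}\label{flux}
|(LP(t))_i|=\sum_zw_{iz}|P_z(t)-y_i|\ge c_\eta b_i .
\end{equation}

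We now bound $R$ by the same numbers. For $z\in\mathbb R^d$, let $a(z)\in\{0,1\}$ be the average of $P^0$ over $U\cap B(z,\ell)$, rounded to the nearest integer. Then
\begin{equation}\label{star}
a(z)\ne y_i\hbox{ for some }z\in B(i,2\ell)\quad\Longrightarrow\quad b_i\ge c .
\end{equation}
Fix $x\in U$ and put $a=a(x)$. We claim that
\begin{equation}\label{claim}
(H|P^0-a|)_x\le C\sum_{i\in I}G(x,i)\,b_i,\qquad G(x,i)=H(x,i)+\ell^{2-d}e^{-c|x-i|/\ell}.
\end{equation}
Let $D\in[0,\infty]$ be the distance from $x$ to $\{z:a(z)\ne a\}$. Split the sum on the left into three parts.
\begin{enumerate}
\item A label with $|x-i|<D$ has $|y_i-a|\le Cb_i$, by (\ref{star}). These labels are covered by the first term of $G$.
\item For each label $i$, the sum of $\ell^{-d}|P^0_z-a|$ over the $z\in U\cap B(i,\ell)$ with $|x-z|<D$ is at most $Cb_i$. This is immediate if $y_i=a$ and follows from (\ref{star}) otherwise. Every $z$ lies in at least $c\ell^{d-2}$ of the balls $B(i,\ell)$. By Lemma \ref{kernel}(i), the unlabeled points with $|x-z|<D$ are covered by the second term of $G$.
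\item If $D<\infty$, the remaining points contribute at most $Ce^{-cD/\ell}$, by Lemma \ref{kernel}(ii). Some $z\in\mathbb R^d$ at distance $D$ from $x$ lies in the closure of both level sets of $a(\cdot)$. By (\ref{star}), all labels in $B(z,\ell)$ have $b_i\ge c$, and there are at least $c\ell^{d-2}$ of them. So this part is also covered by the second term of $G$.
\end{enumerate}
This proves (\ref{claim}). By (\ref{spread}) and (\ref{hit}), $\sum_iG(x,i)\le C$ and $\sum_{x\in U}G(x,i)\le C\ell^2$. Square (\ref{claim}), apply the Cauchy--Schwarz inequality and sum over one period. With (\ref{compare}) and (\ref{flux}), this gives
\[
\|R(t)\|^2\le C_\eta\ell^2\sum_ib_i^2\le C_\eta\ell^2\|LP(t)\|_I^2 ,
\]
so $\nu(t)\le C_\eta\alpha\ell$.
\end{proof}

\subsection{Invasion by the rare class}

When $Z$ is small, a small probability is enough to make the posterior large. By (\ref{acc}), an accurate $P$ satisfies
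\begin{equation}\label{ignite}
P_x\ge\theta:=2\mu^{1/4}\quad\Longrightarrow\quad P_x^2/Z\ge2\quad\Longrightarrow\quad\tilde P_x\ge\tfrac12 .
\end{equation}
The rare class therefore spreads unless the labels absorb it. The next lemma does not use the rule (\ref{nu}).

\begin{lemma}\label{invade}
Let $s_0>0$, and let $\eta$ be small and $\ell$ large in terms of $d,\Lambda,s_0$. Let $\nu\ge0$ be locally integrable with $\bar s\ge s_0$. If (\ref{flow}) has an eventually accurate solution, then $\bar s>2\ell^2$ and $\ell\le Cr$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{flat}
\min(\bar s,\ell^2)\le M^2r^2
\end{equation}
for a large integer $M=M(d,\Lambda)$. Otherwise there are arbitrarily late intervals $[t,t']$ of length at most $1/M$ with $s(t')-s(t)=s:=Mr^2$. Since $R\le1$, we have $P(t')\le H_sP(t)+1/M$. The periodization of $Q_s$ is at most $C(s^{-d/2}+N^{-d})$, by Lemma \ref{kernel}(i). So (\ref{acc}) gives
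\[
Q_sP(t)\le\bigl(Q_sP(t)^2\bigr)^{1/2}\le C(M^{-d/4}+\eta^{d/2}).
\]
By (\ref{hit}) and condition 4, the labels contribute at most $Cs|I\cap Y|\le Cs\mu m/\ell^2\le C\mu m/M$ to the sum of $H_sP(t)$ over $U$. The average of $P(t')$ over $Y$ is thus at most $C(M^{-d/4}+\eta^{d/2}+M^{-1}+\ell^{-2})$. This is below $1/4$, contradicting (\ref{acc}).

In view of (\ref{flat}), it remains to exclude $s_0\le\bar s\le2\ell^2$. Assume this. The constants below may depend on $s_0$ but not on $\eta$, so we may take $\theta$ smaller than all of them. Put $h=\Lambda+\sqrt{\bar s}$, so that $h\le Cr$ by (\ref{flat}). We consider only times so late that $P$ is accurate and $s(t+1)-s(t)\le2\bar s$. Call $t$ \emph{active} if $s(t+1)-s(t)\ge\bar s/2$. There are arbitrarily late active times.

Dropping the nonnegative contribution of the labels from Duhamel's formula gives, on $U$ and for $t\le t'$,
\begin{equation}\label{duhamel}
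P(t')\ge e^{-(t'-t)}Q_{s(t')-s(t)}P(t)+\int_t^{t'}e^{-(t'-\tau)}Q_{s(t')-s(\tau)}\tilde P(\tau)\,d\tau .
\end{equation}
If $t$ is active and $t'\in[t+1,t+2]$, then $\bar s/2\le s(t')-s(t)\le4\bar s$. The first term in (\ref{duhamel}) and Lemma \ref{kernel}(iii) then give
\begin{equation}\label{grow}
P_x(t')\ge ch^{-d}\sum_{z\in U\cap B(x,2h+1)}P_z(t)\qquad(x\in U).
\end{equation}

Call a ball $B$ of radius at least $h$ \emph{occupied} when $P\ge\theta$ on $B\cap U$. We show that a ball occupied for one unit of time stays occupied. First,
\[
Q_s1_B\ge c_1\quad\hbox{on }B\cap U,\qquad0\le s\le2\bar s .
\]
For $s\le1$ this holds because the walk may stay put. For $s>1$, every $x\in B$ lies in a sub-ball of $B$ of radius $\Lambda+\sqrt{s/2}$, and Lemma \ref{kernel}(iii) applies. Now suppose that $B$ is occupied during $[t-1,t]$. By (\ref{ignite}) and the second term in (\ref{duhamel}), $P(t)\ge c_2:=c_1/(2e)>\theta$ on $B\cap U$. By continuity $B$ remains occupied, with $P\ge c_2$ on it, at all later times.

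Some ball does become occupied. At an active time $t$, the sum of $P$ over $Y\cap U$ is at least $\mu m(1/4-\Lambda/\ell^2)\ge cr^d$. Since $Y$ is covered by $C(r/h)^d$ balls of radius $h$, the sum over the unlabeled points of one of them is at least $ch^d$. By (\ref{grow}), this ball is occupied during $[t+1,t+2]$.

Once $P\ge c_2$ on a ball, (\ref{grow}) at a later active time shows that the concentric ball with radius larger by $1$ is occupied for one unit of time. From then on $P\ge c_2$ on it too. After finitely many steps $P\ge c_2$ on all of $U$. This contradicts $Z\le2\sqrt\mu$.
\end{proof}

\subsection{Small diffusivity}

If the diffusivity stays small, the solution is close to an assignment with values in $\{0,Z,1\}$, whose effective balance can be estimated.

\begin{lemma}\label{slow}
There is $s_0=s_0(d,\Lambda,\gamma)\in(0,\gamma]$ with the following property. Under either hypothesis of Theorem \ref{lower}, an eventually accurate solution of (\ref{flow}), (\ref{nu}) with $\bar s<s_0$ has $\hat\alpha\ge1+\gamma/2$ at all large times.
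\end{lemma}

\begin{proof}
Fix a late time $t$, and choose $t'\in[t,t+1]$ with $\nu(t')<s_0$. Since $\alpha>1$, we have $\|\dot P\|\le2\nu\|LP\|$. Gronwall's inequality and (\ref{nu}) give
\[
\|P(t')-P(t)\|+\|R(t')\|\le Cs_0\|LP(t)\| .
\]
The denominator of $R$ is at most $\max(P,Z)$. For $Z\le1/2$, it follows that the distance from $P_x$ to $\{0,Z,1\}$ is at most $4|R_x|$. Let $\sigma$ be obtained by rounding $P(t')$ to these three values, with $Z=Z(t')$. Then
\begin{equation}\label{round}
\|P(t)-\sigma\|\le Cs_0\|LP(t)\|,\qquad\hbox{so}\qquad
\frac{\|LP(t)\|_U}{\|LP(t)\|}\ge\frac{\|L\sigma\|_U}{\|L\sigma\|}-Cs_0 .
\end{equation}
Write $\sigma=(1-Z)1_A+Z1_{A'}$, where $A=\{\sigma=1\}$ and $A'=\{\sigma>0\}$. At each point, $L1_A$ either vanishes or has modulus at least $1/\Lambda$. In both cases
\begin{equation}\label{three}
(L\sigma)_x^2=(1+O(Z))\bigl[(L1_A)_x^2+Z^2(L1_{A'})_x^2\bigr].
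\end{equation}

Under (a), the definition of $\kappa$ and (\ref{three}) give $\|L\sigma\|_U/\|L\sigma\|\ge(1-CZ)/\alpha^*$. As $\alpha^*\le C$, (\ref{round}) yields $\hat\alpha\ge(1+\gamma)(1-CZ-Cs_0)$. This is at least $1+\gamma/2$ for small $s_0$ and $\eta$.

Under (b), (\ref{acc}) and (\ref{round}) give $\|\sigma-y\|\le(2^{-1/2}+Cs_0)\sqrt{\mu m}$. So $A$ and $Y$ differ in at most $3\mu m/4$ points, and $\mu m/4\le|A|\le m/2$. By (\ref{cheeger}) and (\ref{three}), $\|L\sigma\|^2\ge c\mu m/N$. On the other hand $\|L\sigma\|_I^2\le Cn$. If the constant in (b) is small, then $\|L\sigma\|_U/\|L\sigma\|\ge1-s_0$, and (\ref{round}) again gives the conclusion.
\end{proof}

\subsection{Convergence to zeros of the reaction}

The solutions of Lemma \ref{slow} converge to zeros of $R$. Saddle-type limits are usually ruled out through the stable manifold theorem, as in \cite{LSJR}. That theorem does not apply here, because $\|R\|$ is not differentiable at the limit. We compare pairs of trajectories instead.

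\begin{lemma}\label{null}
There is $E_0=E_0(d,\Lambda,\gamma)$ such that, for every $\alpha$, the initial conditions for which $\hat\alpha\ge1+\gamma/2$ and $E\ge E_0$ at all large times form a set of measure zero.
\end{lemma}

\begin{proof}
On the cube, $\|LP\|$ is bounded below. At large times, so is $\|LP\|_U\ge\|LP\|/\alpha$. By (\ref{energy}), $\int^\infty\|R\|<\infty$. Since $\|\dot P\|\le(1+\alpha)\|R\|$, the solution converges to a point $\sigma$ with
\[
R(\sigma)=0,\qquad\hat\alpha(\sigma)\ge1+\gamma/2,\qquad E(\sigma)\ge E_0 .
\]
Split $U$ into the set $S$ where $\sigma=Z$ and the set $F$ where $\sigma\in\{0,1\}$. As $Z(m-|S|)=\#\{\sigma=1\}$, there are finitely many such $\sigma$. It suffices to show that each attracts a null set.

\emph{Suppose that $|S|\le2$.} An edge that avoids $S$ and joins different values of $\sigma$ has an end $x\in F$, where $|(L\sigma)_x|\ge1/\Lambda$. So $E_0\le C(1+\|L\sigma\|_F^2)$, while $\|L\sigma\|_S\le C$. For large $E_0$ it follows that $\alpha\|L\sigma\|_F>\|L\sigma\|$. The function $\varphi=\langle P-\sigma,L\sigma\rangle_F$ is a sum of nonnegative terms on the cube. Near $\sigma$, wherever $R\ne0$,
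\[
\dot\varphi\ge\|R\|\Bigl(\alpha\frac{\langle LP,L\sigma\rangle_F}{\|LP\|}-\|L\sigma\|_F\Bigr)>0 .
\]
A nonconstant solution never has $R=0$, by uniqueness. Hence only the constant solution converges to $\sigma$.

\emph{Suppose that $|S|\ge3$.} For the rest of this proof, constants may depend on the graph, on $\alpha$ and on $\sigma$. The Jacobian $J$ of $R|_U$ at $\sigma$ is
\[
(Jv)_x=-v_x\quad(x\in F),\qquad(Jv)_x=v_x-\frac1m\sum_Uv_z\quad(x\in S).
\]
It is invertible because $|S|<m$. Writing $\Sigma_S,\Sigma_F$ for the sums of $v$ over $S$ and $F$, we have $-\Sigma_S(\Sigma_S+\Sigma_F)\le\Sigma_F^2/4\le m\|v\|_F^2/4$. Therefore
\begin{equation}\label{abscissa}
\langle v,Jv\rangle\le\|v\|^2 .
\end{equation}
Near $\sigma$ we can use $f=R|_U$ as a coordinate. The flow becomes
\[
\dot f=J(f)f+\|f\|\,b(f),
\]
with $J(\cdot)$ and $b(\cdot)$ smooth and $J(0)=J$. For small $\varepsilon$, let $\Gamma$ be the set of $f(0)\ne0$ whose trajectories stay in $\|f\|\le\varepsilon$ and tend to $0$. On such a trajectory, (\ref{energy}) and $\|\dot f\|\le C\|f\|$ give
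\begin{equation}\label{tail}
\int_\tau^\infty\|f\|\le C\bigl(E(P(\tau))-E(\sigma)\bigr)\le C\|f(\tau)\|,\qquad\sup_{t\ge\tau}\|f(t)\|\le C\|f(\tau)\| .
\end{equation}

Take two trajectories $f_1,f_2$ starting in $\Gamma$. Put $\rho_k=\|f_k\|$, $u_k=f_k/\rho_k$, $v_k=\dot f_k/\rho_k$, and
\[
\delta=\|f_1-f_2\|,\qquad W=\sqrt{\rho_1\rho_2}\,\|u_1-u_2\|,\qquad\hbox{so that}\quad\delta^2=W^2+(\rho_1-\rho_2)^2 .
\]
Since $\min(\rho_1,\rho_2)\|u_1-u_2\|\le W\le\delta$, we have $v_1-v_2=J(u_1-u_2)+O(\delta)$. Differentiating $W^2/2=\rho_1\rho_2-\langle f_1,f_2\rangle$ gives $W\dot W=\rho_1\rho_2\langle u_1-u_2,v_1-v_2\rangle$. By (\ref{abscissa}), for almost every $t$,
\begin{equation}\label{angle}
\dot W\le W+C(\rho_1+\rho_2)\,\delta .
\end{equation}
While $\rho_1>\rho_2$,
\[
\frac d{dt}\,\frac{\rho_1-\rho_2}{\rho_1}=\frac{\rho_2}{\rho_1}\bigl(\langle u_1,v_1\rangle-\langle u_2,v_2\rangle\bigr)\le C\,\frac{W+\varepsilon\delta}{\rho_1}.
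\]
Integrate from the last time at which $\rho_1=\rho_2$, or from $0$ if there is none, and use the second bound in (\ref{tail}). The case $\rho_2>\rho_1$ is symmetric, so
\begin{equation}\label{radius}
|\rho_1-\rho_2|(t)\le C\delta(0)+C\int_0^t(W+\varepsilon\delta).
\end{equation}
Let $\Delta(t)=\max_{\tau\le t}e^{-\tau}\delta(\tau)$. By (\ref{tail}) and (\ref{angle}), $e^{-t}W\le\delta(0)+C\varepsilon\Delta$. With (\ref{radius}), $\Delta\le C\delta(0)+C\varepsilon\Delta$. For small $\varepsilon$ we conclude that $\delta(t)\le Ce^t\delta(0)$.

Since $|S|\ge3$, there is a unit vector $\xi$ supported on $S$ and orthogonal to both the constants and $b(0)$. It satisfies $\langle\xi,Jv\rangle=\langle\xi,v\rangle$ for all $v$. Hence $\psi=\langle\xi,f_1-f_2\rangle$ obeys $\dot\psi=\psi+O((\rho_1+\rho_2)\delta)$. As $\psi$ is bounded,
\[
|\psi(0)|\le C\int_0^\infty e^{-t}(\rho_1+\rho_2)\,\delta\,dt\le C\varepsilon\,\delta(0).
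\]
If $f_1(0)-f_2(0)$ is parallel to $\xi$, the left side equals $\delta(0)$, which must then vanish for small $\varepsilon$. So the Borel set $\Gamma$ meets each line parallel to $\xi$ at most once, and has measure zero.

Every nonconstant solution converging to $\sigma$ lies in $\Gamma$ at some integer time. The flow maps have Lipschitz inverses on their images, so the corresponding initial conditions form a null set.
\end{proof}

\section{Proofs of the label bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
A solution with $\limsup\Err<\mu/2$ is eventually accurate. Take $s_0$ from Lemma \ref{slow}. Either hypothesis makes $\ell$ large. If $\bar s\ge s_0$, Lemmas \ref{cap} and \ref{invade} give
\[
2\ell^2<\bar s\le\ell^2+C_\eta\alpha\ell\qquad\hbox{and}\qquad\ell\le Cr .
\]
Then $n=m/\ell^2$ is at least a constant, depending on $\eta$, times $\max(m/\alpha^2,m^{1-2/d})$. This contradicts (a) when its constant is small. It also contradicts (b), where $\alpha$ is bounded and $N$ is large.

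So $\bar s<s_0$, and Lemma \ref{slow} gives $\hat\alpha\ge1+\gamma/2$ at all large times. An accurate $P$ has $\|P-Z\|\ge\|y-\mu\|-\|P-y\|\ge c\sqrt{\mu m}$. By (\ref{cheeger}), $E(P)\ge c_\eta N^{d-2}\ge E_0$. Lemma \ref{null} now shows that the initial condition lies in a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The quantity $\sqrt{m^{1-2/d}/n}$ has order $\ell/N$, so the bound is trivial if $\ell>r$. Otherwise define $g=y$ on $I$ and
\[
g_x=\max\bigl(0,\min(1,(r-|x|)/\ell)\bigr)\qquad(x\in U).
\]
The shell $r-\ell\le|x|\le r$, thickened by $\Lambda$, contains at most $Cr^{d-1}\ell$ points and $Cr^{d-1}/\ell$ labels. Hence
\[
\|g-y\|^2\le Cr^{d-1}\ell,\qquad E(g)\le Cr^{d-1}/\ell .
\]
Put $E_1=\max(E_0,4E(g))$, and suppose that $E(P)\ge E_1$. Since $P-g$ vanishes on $I$,
\[
\|P-g\|\,\|LP\|_U\ge-\langle P-g,LP\rangle\ge2E(P)-2\sqrt{E(P)E(g)}\ge E(P).
\]
By Lemma \ref{kernel}(iv), $\|P-g\|^2\le C\ell^2E(P)$. Also $\|LP\|^2\le CE(P)$. Together these give $\hat\alpha(P)\ge c\alpha/\ell$, which is at least $2$ when $n\ge Cm/\alpha^2$.

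By (\ref{energy}) the set $\{E\le E_1\}$ is forward invariant, and by Lemma \ref{null} almost every solution enters it. On this set, Lemma \ref{kernel}(iv) gives
\[
\|P-y\|^2\le C\ell^2E_1+2\|g-y\|^2\le Cr^{d-1}\ell ,
\]
so $\Err(P)\le C\ell/N$. The harmonic extension minimizes $E$, so it lies in this set too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Near an assignment $\sigma\in\{0,1\}^U$, write $P=\sigma+v$. Then $R=-v+O(\|v\|^2)$, and
\[
\frac12\frac d{dt}\|v\|^2\le-\bigl(1-\hat\alpha(\sigma)-o(1)\bigr)\|v\|^2 .
\]
So $\sigma$ is asymptotically stable whenever $\hat\alpha(\sigma)<1$.

Let $M$ be a large constant. The hypothesis on $n$ ensures that $M\ell^2\le r$. Let $\Omega$ be either the shell $r<|x|\le r+M\ell^2$ or the whole torus. Put $\sigma=1-y$ on $U\cap\Omega$ and $\sigma=y$ elsewhere. Let $I'$ consist of the labels in $\Omega$ farther than $2\Lambda$ from the two spheres bounding the shell. Packing the shell with balls of radius $\ell$ and using (\ref{spread}) gives $|I'|\ge cMr^{d-1}$.

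Each $i\in I'$ disagrees with all its neighbors, so $|(L\sigma)_i|=\sum_xw_{ix}$. An unlabeled $x$ farther than $3\Lambda$ from both spheres has $|(L\sigma)_x|=w_{ix}$ if it neighbors some $i\in I'$, and $(L\sigma)_x=0$ otherwise. Therefore
\[
\|L\sigma\|_U^2\le\frac{\|L\sigma\|_I^2}{\kappa_0}+Cr^{d-1}\le\Bigl(\frac1{\kappa_0}+\frac CM\Bigr)\|L\sigma\|_I^2 .
\]
It follows that $\hat\alpha(\sigma)^2\le\alpha^2(\alpha_*^{-2}+C/M)<1$ for large $M$. The shell gives $\Err(\sigma)\le Cr^{d-1}\ell^2/m\le Cm^{1-1/d}/n$. The whole torus gives $\sigma=1-y$ on $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{any}]
By Lemma \ref{invade} with $s_0=\gamma$, an eventually accurate solution requires $\ell\le Cr$. This means $n\ge cm/r^2$, which the hypothesis excludes.
\end{proof}

\section{Summary}

For a rare class and data as in Section \ref{sec:data}, this article determines the number of labels required by semisupervised dynamical clustering. Above the critical balance $\alpha^*$, and away from it, this number has order $m/\alpha^2+m^{1-2/d}$. The method can thus be improved by letting $\alpha$ grow like $\sqrt{m/n}$. The improvement stops at the number of labels used by harmonic extension, and no other rule that keeps the diffusivity from becoming small goes further. On grids with $1<\alpha<\sqrt{2d+1}$, the threshold for an accurate attractor is $m^{1-1/d}$, the number of points along the class boundary.

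Several questions remain open. The lower bounds concern long times, so they do not exclude accuracy at a well-chosen stopping time. Theorem \ref{rigid} does not say which attractor a non-informative initialization reaches. We have also not treated dimension two, independently sampled data, classes of comparable size, or the trajectories of the time-discrete scheme, whose fixed points are those of the flow.

\end{document}
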